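# Move to Measure: Smoothed Online Optimization with a Hidden Martingale Minimizer

Claude

*Autonomous unpublished manuscript*

**Abstract**

This work studies **smoothed online optimization when both the hitting cost and its moving minimizer are hidden**. The player pays $f(x_t-v_t)+\frac12\|x_t-x_{t-1}\|^2$ and sees only a noisy value of the first term. Suppose that $f$ is convex and $L$-smooth on $\mathbb R^d$, that $v_t$ is a martingale whose steps have conditional covariance at most $\sigma^2I$ and fourth moments of at most Gaussian size, and that the noise is independent with variance at most $\eta^2$. Given these parameters, the minimax long-run cost per round is, **up to universal constants**,
$$L\sigma^2d^2+\sqrt L\,\sigma^2d^{3/2}+(L\sigma^2\eta^2)^{1/3}d+(L^2\sigma^6\eta^2)^{1/5}d^{7/5}.$$
For quadratic costs with Gaussian drift and noise, we also find the **exact leading constant** in two limits. If the Hessian $A$ and drift covariance $\Sigma$ are positive definite, the drift becomes slow, and then the effective dimension grows, the optimal cost is asymptotic to $\frac34\operatorname{tr}[(2\eta^2\Sigma^{1/2}A\Sigma^{1/2})^{1/3}]$. Attaining it requires only eigenvalue bounds on the two matrices. In the isotropic noiseless case, as $d\to\infty$ and $Ld\to0$, hiding the minimizer multiplies the optimal cost by $(2+o(1))\sqrt d$.

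## 1 Introduction

Many systems must be kept near an operating point that drifts and cannot be measured. A controller for a solar array, an engine or a cooling plant reads one noisy performance figure at its current setting, and every change of setting has a price.

Smoothed online quadratic optimization (SOQO) models such decisions through a hitting cost $\frac12(x_t-v_t)^\top A(x_t-v_t)$ and a switching cost $\frac12\|x_t-x_{t-1}\|^2$. For martingale minimizers, Bhuyan, Mukherjee and Wierman identified the optimal full-information policy, LAI [1]. They then showed that noisy cost values suffice for sublinear regret against LAI when $A$ is unknown [2, 3]. Their blind player, however, is told the exact minimizer $v_t$ before each action.

This work removes that oracle. The change is substantial, because a fixed matrix has to be learned once, while a drifting location has to be relearned forever. Movement becomes the player's measuring device, and the switching cost becomes a price on information. We determine the resulting minimax cost up to universal constants for all parameter values, and the optimal cost with its leading constant in two high-dimensional Gaussian limits.

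## 2 Motivation and Related Works

The optimal guarantees for smoothed online optimization in [1, 4] assume that the current cost is revealed. With $v_t$ revealed and $A$ hidden, [2] obtains $O(\sqrt T)$ regret, and [3] adds an $O(T^{2/3})$ bound for singular $A$. Both center their probes at $v_t$ and then interpolate toward $v_t$. Neither step is available here.

Bandit convex optimization does hide the minimizer. The static regret for well-conditioned quadratics has order $d\sqrt T$ [5], and dynamic regret under variation budgets is studied in [6, 7]. Restarting a static method suggests the order of our third term. These works do not charge for movement or identify leading constants. For finitely many arms, switching costs are treated in [8] and Brownian drift in [9].

In control, this setting is the extremum problem, a standard example of Feldbaum's dual control [10]. A scalar case was solved numerically in [11], and sinusoidal dithering has been used for a century [12]. We know of no earlier lower bound matching a policy jointly in dimension, drift, noise and switching cost. This leads to our question:

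> *What is the least an online player can pay to follow a minimizer that it can locate only by moving?*

Several of our tools are borrowed. The algorithm combines dithering with the spherical gradient estimator of [13], and its variance analysis adapts the symmetry argument of [14]. The lower bounds build on weighted and recursive Bayesian Cramér–Rao inequalities [15, 16], and on writing the score of a sum as a conditional expectation [17].

## 3 Model and Preliminaries

The game is played in $\mathbb R^d$ for $T$ rounds, starting from $x_0=v_0=0$. In round $t$ the player chooses $x_t$ using its past feedback and private coins, and the minimizer moves to $v_t=v_{t-1}+w_t$. The player pays $f(x_t-v_t)+\frac12\|x_t-x_{t-1}\|^2$ and observes only
$$y_t=f(x_t-v_t)+\eta_t .$$

For $L,\sigma>0$ and $\eta\ge0$, an environment is **admissible** if:

1. $f$ is convex, $\nabla f$ is $L$-Lipschitz, and $\min f=f(0)=0$.
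2. Given $v_0,\dots,v_{t-1}$, the step $w_t$ has mean zero, covariance at most $\sigma^2I$, and $\mathbb E\|w_t\|^4\le3d^2\sigma^4$.
3. The $\eta_t$ are independent and centered, with variance at most $\eta^2$. The drift, noise and coins are mutually independent.

A **Gaussian environment** has $f(z)=\frac12z^\top Az$, i.i.d. steps $w_t\sim\mathcal N(0,\Sigma)$, and $\eta_t\sim\mathcal N(0,\eta^2)$. It is **isotropic** if $A=LI$ and $\Sigma=\sigma^2I$. The isotropic environment is admissible.

**Performance metric:** Algorithms may know $T$. For a fixed environment, define
$$J(\mathrm{ALG})=\limsup_{T\to\infty}\frac{\mathbb E\,\mathrm{Cost}_{\mathrm{ALG}}[1,T]}T,\qquad J^*=\liminf_{T\to\infty}\ \inf_{\mathrm{ALG}}\frac{\mathbb E\,\mathrm{Cost}_{\mathrm{ALG}}[1,T]}T .$$
The infimum includes players who know $f$ and all the distributions, but not the realized $v_t$. The symbols $c,C,\lesssim,\gtrsim$ involve only universal positive constants.

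### 3.1 The Trade-off Between Moving and Measuring

The following heuristic explains the rates. In the isotropic environment, a stationary player learns only its distance to the minimizer. Suppose instead that it tests one direction every $\ell$ rounds, with an excursion of amplitude $\delta$. Its information is then about $d\ell$ rounds old, which costs $L\sigma^2d^2\ell$ per round.

Each test must be detectable against both the drift and the noise. This requires
$$\delta^2\approx d\sigma^2\ell+\frac{\eta^2}{L^2d\sigma^2\ell^2}.\tag{3.1}$$
The excursions therefore cost a further $L\delta^2+\delta^2/\ell^2$ per round.

> *Slow probing leaves the player with stale information. Fast probing is paid for in switching cost.*

**Remark 3.1.** *In the isotropic environment, a player who sees $v_t$ before acting has optimal long-run cost $J_{\mathrm{LAI}}=\frac14(\sqrt{L^2+4L}-L)\,d\sigma^2$ [1]. In particular, $J^*\ge J_{\mathrm{LAI}}$.*

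## 4 Randomized Sweeping, Estimation, and Tracking

Write $\Phi=\Phi_1+\Phi_2+\Phi_3+\Phi_4$, where
$$\Phi_1=L\sigma^2d^2,\quad \Phi_2=\sqrt L\,\sigma^2d^{3/2},\quad \Phi_3=(L\sigma^2\eta^2)^{1/3}d,\quad \Phi_4=(L^2\sigma^6\eta^2)^{1/5}d^{7/5}.$$

**Theorem 4.1.** *Let $d\ge1$, $L,\sigma>0$ and $\eta\ge0$.*

*(a) Tuned using only these four numbers, Algorithm 1 has $J\le C\Phi$ in every admissible environment.*

*(b) In the isotropic Gaussian environment, $J^*\ge c\Phi$.*

---

**Algorithm 1** Sweep and Slide

**Input:** integers $\ell\ge3$ and $1\le\ell'\le\ell$; positive definite matrices $D,K$

**Initialize:** $m=0$ and $\phi_j=\sin(2\pi j/\ell)$

In each epoch:

1. Draw $u$ uniformly from the unit sphere.
2. *Sweep.* For $j=1,\dots,\ell$, play $m+\phi_jDu$ and observe $y_{(j)}$.
3. Set $g=\frac{2d}{\ell}\big(\sum_j\phi_jy_{(j)}\big)D^{-1}u$.
4. *Slide.* Move to $m-Kg$ in $\ell'$ equal steps, and set $m\leftarrow m-Kg$.

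---

**Remark 4.2.** *Each term dominates the other three by an unbounded factor for some parameters. For the fourth, note that $\Phi_4=d^{1/5}\Phi_2^{2/5}\Phi_3^{3/5}$. Also, $J_{\mathrm{LAI}}\le\Phi_2/(2\sqrt d)$. Once $d$ exceeds a universal constant, the optimal long-run regret per round against LAI in the isotropic environment therefore has order $\Phi$.*

The minimax rate needs no estimate of the curvature. Our optimal tuning for an individual quadratic instance does use one. Define
$$B=\Sigma^{1/2}A\Sigma^{1/2},\qquad \Lambda=\tfrac34\operatorname{tr}\big[(2\eta^2B)^{1/3}\big],\qquad r=\frac{\operatorname{tr}(B^{1/3})}{\|B\|^{1/3}}.$$
We call $r\in[1,d]$ the effective dimension.

**Theorem 4.3.** *Let $\eta,\mu>0$. Consider an admissible environment with $f(z)=\frac12z^\top Az$ and constant conditional step covariance $\Sigma$, where $\mu I\preceq A\preceq LI$ and $\mu\sigma^2I\preceq\Sigma\preceq\sigma^2I$.*

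*(a) An estimation phase followed by Algorithm 1, given only $d,\mu,L,\sigma,\eta,T$, has $J\le\Lambda+C'\sigma^{4/3}$ for all $\sigma\le\sigma_0$. Here $C'$ and $\sigma_0>0$ depend only on $d,\mu,L,\eta$.*

*(b) If the environment is Gaussian and $\beta=\|B\|/\eta\le1$, then*
$$J^*\ge\Lambda\cdot\max\Big\{\tfrac12(1-\beta^{2/3}),\ 1-Cr^{-1/6}-C(d\beta^2)^{1/3}\Big\}.$$

The quantity $\Lambda$ has order $\sigma^{2/3}$. In Gaussian environments with $A$ and $\Sigma/\sigma^2$ fixed, the algorithm's ratio to the optimum as $\sigma\to0$ is thus at most $2$ in every dimension, and at most $1+O(r^{-1/6})$.

Switching costs are of lower order in that limit. In the next one they are half of the total.

**Theorem 4.4.** *In the isotropic Gaussian environment with $\eta=0$, $d\ge16$ and $L\le1/d$,*
$$\big|J^*/\Phi_2-1\big|\le C\big(d^{-1/2}+\sqrt{Ld}\big).$$
*Consequently, $J^*=(2+o(1))\sqrt d\,J_{\mathrm{LAI}}$ as $d\to\infty$ and $Ld\to0$.*

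The key to this result is an inequality between tracking error and movement that holds for every policy. Write $\operatorname{av}X_t=\frac1T\sum_{t\le T}\mathbb EX_t$.

**Theorem 4.5.** *Consider the isotropic Gaussian environment with $d\ge16$ and any $\eta\ge0$. Suppose that, along a sequence of players with $T\to\infty$, $\operatorname{av}\|x_t-v_t\|^2\to\mathsf E<\infty$ and $\operatorname{av}\|x_t-x_{t-1}\|^2\to\mathsf M<\infty$. Then*
$$\sqrt{\mathsf M}\,\big(\sqrt{\mathsf E}+\sqrt{\mathsf M}+\sigma\sqrt d\big)\ge\sigma^2(d-1)\big(\sqrt{d+117}-11\big).$$

The appendices contain all proofs. The results do not cover adversarial noise, which [2] permits, and they leave open the leading constants in the other regimes.

## A Proof of Theorem 4.1(a)

Consider one epoch, of length $N=\ell+\ell'$. Let $z$ be the value of $m-v$ at its start. Let $W_j$ be the displacement of $v$ in its first $j$ rounds, and put $z_j=z-W_j$. Set
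$$F=\mathbb Ef(z),\qquad V=\mathbb Ez^\top K^{-1}z,\qquad\delta=\|D\|.$$
A superscript $+$ refers to the next epoch. The weights $\omega_j=2\phi_j^2/\ell$ sum to one. Let $f_j(a)=\mathbb E_bf(a+\phi_jDb)$, with $b$ uniform in the unit ball.

**Lemma A.1.** *(i) We have*
$$V^+=V+\mathbb EW_N^\top K^{-1}W_N-2\sum_j\omega_j\mathbb E\langle\nabla f_j(z_j),z_j\rangle+\mathbb Eg^\top Kg.$$

*(ii) We can write $g=d(Z+\xi)D^{-1}u$, where $\xi$ is centered and independent of $(Z,u)$, $\mathbb E\xi^2\le2\eta^2/\ell$, and*
$$\mathbb EZ^2\lesssim(\delta^2/d+\sigma^2\ell)(LF+L^2\delta^2)+L^2d^2\sigma^4\ell^2.$$

*(iii) Each round has expected hitting cost at most $F+F^++L(\delta^2+d\sigma^2\ell)$. The epoch's expected switching cost is at most $2\pi^2\delta^2/\ell+\mathbb E\|Kg\|^2/(2\ell')$.*

*Proof.* (i) Condition on $m$ and the whole path of $v$. By the divergence theorem, the conditional mean of $g$ is $\sum_j\omega_j\nabla f_j(z_j)$. Now expand $z^+=z_N-Kg$, using that $z_N-z_j$ is a martingale increment.

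(ii) Take $\xi=\frac2\ell\sum_j\phi_j\eta_{(j)}$ and $Z=\frac2\ell\sum_j\phi_jf(z_j+\phi_jDu)$. Let $Z_0$ be the latter sum with $z$ in place of $z_j$.

Since $\phi_{\ell-j}=-\phi_j$, the function $u\mapsto Z_0$ is odd. On the unit ball it is $\delta R$-Lipschitz, where $R=\|\nabla f(z)\|+L\delta$. The spherical Poincaré inequality, whose constant is $1/(d-1)$, gives $\mathbb E_uZ_0^2\le2\delta^2R^2/d$. For $d=1$ this bound follows from $Z_0(0)=0$.

Replacing $z$ by $z_j$ changes the $j$th function value by $-\langle\nabla f(z+\phi_jDu),W_j\rangle$, plus a remainder of size at most $\frac L2\|W_j\|^2$. The first part has second moment at most $\sigma^2\ell\,\mathbb ER^2$. For the remainder, Burkholder's inequality in Hilbert space [18] gives
$$\mathbb E\|W_j\|^4\le81\,\mathbb E\Big(\sum_{i\le j}\|W_i-W_{i-1}\|^2\Big)^2\lesssim d^2\sigma^4\ell^2.$$
Finally, use $\|\nabla f\|^2\le2Lf$. The bound also shows inductively that all second moments above are finite.

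(iii) In a sweep round, $-W_j+\phi_jDu$ is centered given $z$, so smoothness gives the hitting bound. A slide action is a convex combination of $m$ and $m^+$. Smoothness gives $\mathbb Ef(m-v_t)\le F+Ld\sigma^2N/2$, and Jensen's inequality gives $\mathbb Ef(m^+-v_t)\le F^+$. The switching bound follows from $|\phi_j-\phi_{j-1}|\le2\pi/\ell$. ∎

Take $\ell'=\ell=\lceil3\Phi/\Phi_1\rceil$ and $D=\delta I$, with $\delta^2$ equal to the right side of (3.1). Put $H=\Phi_1\ell+L\delta^2$. Part (ii) gives
$$\mathbb E\|g\|^2\le C_1dL(F+H)$$
for a universal $C_1$. Choose $K=I/(C_1dL)$.

By convexity and smoothness,
$$\langle\nabla f_j(a),a\rangle\ge f_j(a)-f_j(0)\ge f(a)-L\delta^2/2.$$
Also, $\mathbb Ef(z_j)\ge F$. Part (i) therefore gives $F\le V-V^++CH$. Since $V$ starts at zero, the average of $F$ over any initial run of epochs is at most $CH$.

The average of $\mathbb E\|Kg\|^2$ is then $\lesssim H/(dL)\le2\delta^2$. By (iii),
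$$J\lesssim H+\frac{\delta^2}{\ell^2}\le\Phi_1\ell\left[2+\Big(\frac{\Phi_2}{\Phi_1\ell}\Big)^2+\Big(\frac{\Phi_3}{\Phi_1\ell}\Big)^3+\Big(\frac{\Phi_4}{\Phi_1\ell}\Big)^5\right]\lesssim\Phi.\qquad∎$$

## B Proof of Theorem 4.5

Rescale space so that $\sigma=1$. Put $e_t=v_t-x_t$ and $\rho_t=\|e_t\|$. Write $a\wedge b=(a_ib_j-a_jb_i)_{i<j}$, so that $\|a\wedge b\|^2=\|a\|^2\|b\|^2-\langle a,b\rangle^2$.

The proof tracks a Fisher information of the posterior. Drift lowers its logarithm, and only movement can raise it.

**Step 1: the potential.** Let $\mathcal H_t$ be generated by the coins, all the noise, and $\rho_1,\dots,\rho_t$. Then $x_{t+1}$ is $\mathcal H_t$-measurable. Given $\mathcal H_{t-1}$, the point $v_t$ has a smooth positive density $q_t$. Given $\mathcal H_t$, it has density proportional to $q_t$ on the sphere of radius $\rho_t$ about $x_t$.

Let $\hat e=e_t/\rho_t$ and $\Pi=I-\hat e\hat e^\top$. Define
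$$s_t=(d-1)\hat e/\rho_t-\Pi\nabla\log q_t(v_t),\qquad \mathcal I_t=\mathbb E[\|s_t\|^2\mid\mathcal H_t]\ge(d-1)^2/\rho_t^2.$$
Until Step 4, all expectations are conditional on $\mathcal H_t$, and $s=s_t$. The divergence theorem on the sphere gives, for smooth $\psi$,
$$\mathbb E[\Pi\nabla\psi(v_t)]=\mathbb E[\psi(v_t)s].\tag{B.1}$$

**Step 2: one round.** Put
$$\Delta=x_{t+1}-x_t,\qquad z=e_t-\Delta,\qquad w=w_{t+1},\qquad v'=v_t+w.$$
Differentiating the Gaussian convolution gives $-\nabla\log q_{t+1}(v')=\mathbb E[w\mid v']$. For a test function $\psi$, Gaussian integration by parts and (B.1) give
$$\mathbb E[z_i(\Pi w)_j\psi(v')]=\mathbb E[z_i(\Pi\nabla\psi(v'))_j]=\mathbb E[(z_is_j-\Pi_{ij})\psi(v')].$$
Antisymmetrizing in $i,j$ removes $\Pi_{ij}$. Since $e_{t+1}\wedge w=z\wedge w$, we obtain
$$-e_{t+1}\wedge\nabla\log q_{t+1}(v')=\mathbb E\big[z\wedge(s+\langle\hat e,w\rangle\hat e)\mid v'\big].$$
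Jensen's inequality now gives
$$\mathbb E\mathcal I_{t+1}\le\mathbb E\,\frac{(d-1)^2+\|z\wedge(s+\langle\hat e,w\rangle\hat e)\|^2}{\|z+w\|^2}.\tag{B.2}$$

To integrate out $w$, use $1/a=\int_0^\infty\exp(-\lambda a)\,d\lambda$, complete the square, and substitute $\gamma=2\lambda/(1+2\lambda)$. For $G\ge0$ this gives
$$\mathbb E_w\frac{G(w)}{\|z+w\|^2}=\frac12\int_0^1(1-\gamma)^{d/2-2}\exp\Big(-\frac{\gamma\|z\|^2}2\Big)\,\mathbb E_wG\big(\sqrt{1-\gamma}\,w-\gamma z\big)\,d\gamma.$$
Set $\Gamma=\|z\|^2+d-4$, $a=\|z\wedge s\|$ and $b=\|z\wedge\hat e\|=\|\Pi z\|$. The weight in the integral is at most $\frac12\exp(-\gamma\Gamma/2)$. For the numerator of (B.2), the inner expectation is at most $(d-1)^2+(a+\gamma\|z\|b)^2+b^2$.

Integrate over $\gamma\ge0$, and use $a\le\|z\|\|s\|$ and $\|z\|^2\le\Gamma$. The result is
$$\mathbb E\mathcal I_{t+1}\le\mathbb E\left[\frac{(d-1)^2+a^2+b^2+4\|s\|b}{\Gamma}+\frac{8b^2}{\Gamma^2}\right].\tag{B.3}$$

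**Step 3: closing the recursion.** Apply the $j$th component of (B.1) to $\psi=z_j/\Gamma$ and sum over $j$:
$$\mathbb E\frac{\langle z,s\rangle}\Gamma=\mathbb E\Big[\frac{d-1}\Gamma-\frac{2b^2}{\Gamma^2}\Big].\tag{B.4}$$
Since $b^2\le\|z\|^2\le\Gamma$, Cauchy–Schwarz gives $(d-3)\mathbb E\Gamma^{-1}\le(\mathcal I_t\,\mathbb E\Gamma^{-1})^{1/2}$. Hence
$$\mathbb E\Gamma^{-1}\le\mathcal I_t/(d-3)^2.\tag{B.5}$$
Next, $(d-1)^2+a^2\le\|z\|^2\|s\|^2+2(d-1)(d-1-\langle z,s\rangle)$. Substituting this and (B.4) into (B.3) gives
$$\mathbb E\mathcal I_{t+1}\le\mathbb E\left[\frac{\|z\|^2\|s\|^2}\Gamma+\frac{b^2}\Gamma+\frac{4\|s\|b}\Gamma+\frac{(4d+4)b^2}{\Gamma^2}\right].\tag{B.6}$$

Define
$$P_t=\big((\rho_t+\|\Delta\|)^2+d-4\big)^{-1/2},\qquad Q_t=\|\Delta\|/(d-1).$$
The identity $z\wedge e_t=z\wedge\Delta$ gives $b\le\|z\|\min\{1,\|\Delta\|/\rho_t\}$. Together with $\|z\|\le\rho_t+\|\Delta\|$, this implies
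$$b/\sqrt\Gamma\le\min\{1,\ \|\Delta\|/\rho_t,\ 2\|\Delta\|P_t\}.$$

The first term of (B.6) is at most $(1-(d-4)P_t^2)\mathcal I_t$. The second is at most $\|\Delta\|^2/\rho_t^2\le Q_t^2\mathcal I_t$. By (B.5), Cauchy–Schwarz and $d\ge16$, the last two total at most
$$2\|\Delta\|P_t\Big(\frac4{d-3}+\frac{4d+4}{(d-3)^2}\Big)\mathcal I_t\le22P_tQ_t\mathcal I_t.$$
Concavity of the logarithm yields
$$\mathbb E[\log\mathcal I_{t+1}\mid\mathcal H_t]\le\log\mathcal I_t-(d-4)P_t^2+Q_t^2+22P_tQ_t.\tag{B.7}$$

**Step 4: averaging.** Expectations are now unconditional. We have $\mathbb E\mathcal I_1\le(d-1)^2/(d-4)+d$. We also have $\log\mathcal I_t\ge-\log\rho_t^2$, so (B.7) shows inductively that each logarithm is integrable. Moreover,
$$\mathbb E\log\mathcal I_T\ge-\log\mathbb E\rho_T^2\ge-O(\log T).$$

Pass to a subsequence on which the average of $\mathbb EP_t^2$ tends to a limit $P^2$. Let $Q=\sqrt{\mathsf M}/(d-1)$. Summing (B.7) and using Cauchy–Schwarz gives $(d-4)P^2\le Q^2+22PQ$, that is,
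$$Q\ge(\sqrt{d+117}-11)P.$$
Jensen's and Minkowski's inequalities give $1/P\le\sqrt{\mathsf E}+\sqrt{\mathsf M}+\sqrt d$, which completes the proof. ∎

## C Proof of Theorem 4.3(b)

Discard the switching cost, whiten the drift, and diagonalize. The steps are then standard Gaussian. With $e_t=v_t-x_t$, the feedback is equivalent to $\frac12e_t^\top\mathsf Be_t+\zeta_t$. Here $\zeta_t\sim\mathcal N(0,1)$, and $\mathsf B=\operatorname{diag}(b_i)$ lists the eigenvalues of $B/\eta$.

Put $a_t=\mathsf B^{1/2}e_t$. The hitting cost is $\frac\eta2\|a_t\|^2$, and $\Lambda=\frac{3\eta}4\sum_i(2b_i)^{1/3}$. It suffices to consider players with cost $O(T)$. We omit terms that vanish as $T\to\infty$.

The following Cramér–Rao identity allows the perturbation to depend on the hidden past.

**Lemma C.1.** *Let $h_0=0$. Let the vectors $h_t$ be uniformly bounded and determined by the coins, $v_{<t}$ and $y_{<t}$. For $\theta\in[0,1)$, put $S_0=0$ and*
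$$S_t=\theta S_{t-1}+\langle h_t-\theta h_{t-1},w_t\rangle-\langle\mathsf Be_t,h_t\rangle\zeta_t.$$
*Every square-integrable function $\hat v_t$ of the coins and $y_{\le t}$ satisfies $\mathbb E[(v_t-\hat v_t)S_t]=\mathbb Eh_t$. Moreover,*
$$(1-\theta^2)\operatorname{av}S_t^2\le\operatorname{av}\big[(1-\theta)^2\|h_t\|^2+\|h_t-h_{t-1}\|^2+\langle\mathsf Be_t,h_t\rangle^2\big].$$

*Proof.* We show by induction that
$$\mathbb E[\psi(v_t)S_t]=\mathbb E\langle\nabla\psi(v_t),h_t\rangle.$$
Here $\psi$ is bounded, is $C^1$ in $v$ with bounded gradient, and may depend measurably on the coins and $y_{\le t}$. The case $t=0$ is trivial.

Let $\tilde\psi(v)$ be the integral of $\psi$ against the conditional density of $y_t$ when $v_t=v$. Differentiating that density gives
$$\nabla\tilde\psi(v_t)=\mathbb E_{\zeta_t}[\nabla\psi+\psi\,\zeta_t\mathsf Be_t].$$
The induction hypothesis, applied to $v\mapsto\mathbb E_w\tilde\psi(v+w)$, gives $\mathbb E[\psi S_{t-1}]=\mathbb E\langle\nabla\tilde\psi,h_{t-1}\rangle$. By Gaussian integration by parts, the second term of $S_t$ contributes $\mathbb E\langle\nabla\tilde\psi,h_t-\theta h_{t-1}\rangle$. The first two terms thus contribute $\mathbb E\langle\nabla\tilde\psi,h_t\rangle$, and the third cancels its $\psi\zeta_t$ part. This completes the induction.

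Taking $\psi=k\tanh((v-\hat v_t)_i/k)$ and letting $k\to\infty$ proves the first claim. For the second, the three terms of $S_t$ are orthogonal. Sum their second moments over $t$, using
$$\|h_t-\theta h_{t-1}\|^2=\theta\|h_t-h_{t-1}\|^2+(1-\theta)\big(\|h_t\|^2-\theta\|h_{t-1}\|^2\big).\qquad∎$$

Group the coordinates into blocks with $b/2<b_i\le b$, where $b=2^{-k}\beta$ and $k\ge0$. Fix a block of size $n\ge1$ and restrict all vectors to it.

Let $\Pi_t=I-\pi_t\pi_t^\top$, where $\|\pi_t\|\le1$ and $\pi_t$ is determined by the coins, $v_{<t}$ and $y_{<t}$. Put $p_t=\mathsf B^{1/2}(v_t-\hat v_t)$. For each coordinate $i$, apply the lemma with $h_t$ equal to the $i$th column of $\mathsf B^{-1/2}\Pi_t$, and with
$$1-\theta=\alpha_i:=\tfrac12(2b_i)^{2/3},\qquad \kappa_i=\sqrt{1-\theta^2}.$$
Then $\mathbb E[p_{t,i}S_t]=\mathbb E(\Pi_t)_{ii}$ and $\langle\mathsf Be_t,h_t\rangle=(\Pi_ta_t)_i$. Direct calculation gives
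$$\|h_t\|^2\le\frac1{b_i}+\frac{2\pi_{t,i}^2}b,\qquad 2\kappa_i-\frac{\alpha_i^2}{b_i}\ge\Big(\frac32-\alpha_i\Big)(2b_i)^{1/3}.$$
Average the inequality $p_{t,i}^2+\kappa_i^2S_t^2\ge2\kappa_ip_{t,i}S_t$ and sum over $i$. This gives
$$\operatorname{av}\big[\|p_t\|^2+\|\Pi_ta_t\|^2\big]\ge\sum_i\Big(\frac32-\alpha_i\Big)(2b_i)^{1/3}-Cb^{1/3}\operatorname{av}\|\pi_t\|^2-\frac2b\operatorname{av}\|\Pi_{t+1}-\Pi_t\|_F^2.\tag{C.1}$$

**The first bound.** Take $\pi_t=0$ and $\hat v_t=x_t$, and sum over blocks. Since $\alpha_i\le0.8\beta^{2/3}$,
$$J^*\ge\tfrac12\big(1-0.6\beta^{2/3}\big)\Lambda.\tag{C.2}$$

**The second bound.** The first choice treats the tracking error itself as free exploration. We remove this loss by projecting away the slowly varying part of the error.

We may assume $(d\beta^2)^{1/3}\le\frac12$, since otherwise the claim is trivial. Put
$$s=nb^{1/3},\qquad\varepsilon=n^{-1/6},\qquad\lambda=b^{2/3}/\varepsilon^2\le(d\beta^2)^{1/3}.$$
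Define the moving average by $\bar a_1=0$ and $\bar a_{t+1}=\bar a_t+\lambda(a_t-\bar a_t)$, and define $\bar x_t,\bar v_t$ in the same way. Choose
$$\hat v_t=\bar x_t,\qquad\pi_t=\bar a_t\big/\sqrt{\|\bar a_t\|^2+\varepsilon s}.$$

Let $X=\operatorname{av}\|\bar a_t\|^2$, $Y=\operatorname{av}\|a_t-\bar a_t\|^2$ and $Z=\operatorname{av}\|a_t\|^2$. Summing the identity
$$\|\bar a_{t+1}\|^2=(1-\lambda)\|\bar a_t\|^2+\lambda\|a_t\|^2-\lambda(1-\lambda)\|a_t-\bar a_t\|^2$$
gives $Z\ge X+(1-\lambda)Y$. We claim that
$$Z\ge\tfrac32\sum_i(2b_i)^{1/3}-C(\varepsilon+\lambda)s.\tag{C.3}$$
This is immediate if $Z\ge2s$. Otherwise $X\le2s$ and $Y\le4s$, and three estimates apply.

- Each coordinate of $v_t-\bar v_t$ is centered with variance at most $1/\lambda$. Thus $\mathbb E\|p_t-\bar a_t\|^2\le nb/\lambda=\varepsilon^2s$, and $\operatorname{av}\|p_t\|^2\le X+C\varepsilon s$.
- We have $\|\Pi_ta_t\|^2\le a_t^\top\Pi_ta_t=\min_\gamma\{\|a_t-\gamma\bar a_t\|^2+\gamma^2\varepsilon s\}$. Taking $\gamma=1$ gives $\operatorname{av}\|\Pi_ta_t\|^2\le Y+\varepsilon s$.
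- The map $\bar a_t\mapsto\pi_t$ is $(\varepsilon s)^{-1/2}$-Lipschitz. The last term of (C.1) therefore has size at most $8\lambda^2Y/(b\varepsilon s)=8\varepsilon Y$.

Insert these into (C.1). Since $\alpha_i\le\lambda$ and $b^{1/3}\le\varepsilon s$, this proves (C.3).

Finally, sum (C.3) over blocks. By Hölder's inequality,
$$\sum_{\text{blocks}}n^{5/6}b^{1/3}\le\Big(\sum nb^{1/3}\Big)^{5/6}\Big(\sum b^{1/3}\Big)^{1/6}\lesssim r^{-1/6}\sum_{i=1}^db_i^{1/3}.$$
Multiplying the summed inequality by $\eta/2$ gives the second bound. ∎

## D Proof of Theorem 4.1(b)

Rescale so that $\sigma=1$. The feedback is equivalent to $\frac12\|v_t-x_t\|^2+\nu\zeta_t$, where $\zeta_t\sim\mathcal N(0,1)$ and $\nu=\eta/(L\sigma^2)$ in the original units.

Take players and horizons approaching $J^*$, along which the averages in Theorem 4.5 converge. Then $J^*=(L\mathsf E+\mathsf M)/2$. We bound the four terms separately.

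### D.1 The term $\Phi_1$

Condition on the coins, the noise, and the history up to some time. Restart the clock there and move the origin so that $v_0=0$. For $j\le d$, choose nested subspaces $V_j\ni x_1,\dots,x_j$ of dimension $j$, determined by these actions.

Given the first $j$ observations, the law of $v_j$ is invariant under orthogonal maps fixing $V_j$ pointwise. This follows by induction. Adding a standard Gaussian preserves the invariance, and so does conditioning on the invariant function $\|v_j-x_j\|$.

Let $D_j=\mathbb E\operatorname{dist}(v_j,V_j)^2$. Since $V_j$ is determined before the $j$th observation,
$$D_j=\frac{d-j}{d-j+1}D_{j-1}+(d-j),\qquad\text{so}\qquad D_j=j(d-j).$$
As $x_j\in V_j$, we get $\mathsf E\ge\lfloor d^2/4\rfloor$. The most recent step alone gives $\mathsf E\ge d$. Hence $\mathsf E\ge d^2/5$ and $J^*\gtrsim\Phi_1$.

### D.2 The terms $\Phi_2$ and $\Phi_3$

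We have $\sqrt{\mathsf{ME}}\le J^*/\sqrt L$, $\mathsf M\le2J^*$ and $d\le5\mathsf E/d$. For $d\ge16$, Theorem 4.5 therefore gives
$$J^*\ge\frac{\sqrt L\,(d-1)(\sqrt{d+117}-11)}{1+\sqrt{5/d}+2\sqrt L}.\tag{D.1}$$
For $L\le1$, this implies $J^*\gtrsim\Phi_2$, and Remark 3.1 gives the same conclusion when $d<16$. For $L>1$, we have $\Phi_2\le\Phi_1$.

If $\nu\ge1$, then (C.2) with $\beta=1/\nu$ gives $J^*\gtrsim\Phi_3$. If $\nu<1$, then $\Phi_3\le\Phi_1$.

### D.3 The term $\Phi_4$

For $d<16$, use $\Phi_4=d^{1/5}\Phi_2^{2/5}\Phi_3^{3/5}$. We may therefore assume that $d\ge16$ and $\Phi_4\ge6\max\{\Phi_1,\Phi_2\}$. Set
$$h=\lfloor\Phi_4/\Phi_1\rfloor=\big\lfloor(\nu^2/(Ld^3))^{1/5}\big\rfloor,\qquad\tau=h\lfloor d/2\rfloor,\qquad M_0=\frac{d\nu^2}{16\tau h^2}.$$
Our assumption gives $h\ge6$ and $32d^2h^3\le\nu^2$.

Condition on the coins and the history before a window of $\tau$ rounds, and again take $v_0=0$. We claim that, for a universal $c_0>0$,
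$$\mathbb P\Big(\sum_{t\le\tau}\|x_t-x_{t-1}\|^2\le M_0,\ \ \|x_\tau-v_\tau\|^2\le c_0d\tau\Big)\le\frac12.\tag{D.2}$$

*Linearization.* Let $\theta=v_\tau$. Condition also on the bridge $b_t=v_t-t\theta/\tau$, which is independent of $\theta$. Given $R=\|\theta\|^2$, the feedback is equivalent to
$$o_t=\langle a_t,\theta\rangle+\nu\zeta_t,\qquad a_t=(t/\tau)(b_t-x_t).$$
Here $x_t$ and $a_t$ are functions of $R$ and $o_{<t}$.

For each fixed $R$, apply Bayes' formula to this adaptive linear experiment with prior $\mathcal N(0,\tau I)$. Its joint density factors as $p_R(o)\,g_{R,o}(\theta)$, where $p_R$ is a probability density and $g_{R,o}$ is a Gaussian density with precision matrix
$$I/\tau+G,\qquad G=\nu^{-2}\sum_ta_ta_t^\top.$$
The true joint density of $(\theta,o)$ is this product evaluated at $R=\|\theta\|^2$.

*Slow paths miss many directions.* Cut the window into segments of length $h$, and let $t'$ be the first round of the segment containing $t$. By Markov's inequality, $\sum_t\|b_t-b_{t'}\|^2\le8\tau dh$ with probability at least $7/8$. Assume this bound and the movement bound in (D.2).

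Let $\Pi$ project onto the orthogonal complement of all the vectors $b_{t'}-x_{t'}$. Its rank is at least $d/2$, and $\|\Pi a_t\|\le\|x_t-x_{t'}\|+\|b_t-b_{t'}\|$. Therefore
$$\operatorname{tr}(\Pi G\Pi)\le\nu^{-2}(2h^2M_0+16\tau dh)\le d/(4\tau).$$
By the min–max principle, $G$ has at least $n=\lceil d/4\rceil$ eigenvalues of size at most $1/\tau$. Under $g_{R,o}$, the corresponding coordinates are independent of the others, and their joint density is at most $(\pi\tau)^{-n/2}$.

*Knowing the norm helps little.* In polar coordinates, $d\theta=dR\,dS/(2\sqrt R)$, where $dS$ is surface measure. Single out two of the $n$ coordinates. The measure $dS/(2\sqrt R)$ equals half the angle measure in their plane times Lebesgue measure in the remaining $d-2$ coordinates.

A $k$-dimensional ball of radius $\varrho$ has volume at most $(6\pi\varrho^2/k)^{k/2}$. Since $n-2\ge d/8$, for $c_0\le1/48$ we obtain
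$$\int_{\substack{\|\theta\|^2=R\\ \|\theta-x_\tau\|^2\le c_0d\tau}}\frac{g_{R,o}\,dS}{2\sqrt R}\le\pi(\pi\tau)^{-n/2}\Big(\frac{6\pi c_0d\tau}{n-2}\Big)^{(n-2)/2}\le\frac{(48c_0)^{d/16}}\tau.$$
Integrate against $p_R(o)\,do$ on the movement event, and then over $R\le8d\tau$. The result is at most $8d(48c_0)^{d/16}$. For small enough $c_0$, this is at most $1/4$ for all $d\ge16$. The exceptional bridges and the event $R>8d\tau$ each have probability at most $1/8$. This proves (D.2).

Apply Markov's inequality to the two conditions in (D.2), and average over all windows:
$$\frac{\mathsf E}{c_0d\tau}+\frac{\tau\mathsf M}{M_0}\ge\frac12.$$
Hence $J^*\gtrsim\min\{Ld^2h,\ \nu^2/(dh^4)\}\gtrsim\Phi_4$. ∎

## E Proof of Theorem 4.3(a)

**Estimation.** Put $R=T^{1/4}$ and $n=\lceil T^{1/8}\rceil$. For each sum $u$ of two standard basis vectors, not necessarily distinct, play $Ru$ for $n+1$ rounds. Then return to the origin. This phase costs $O(nR^2)=o(T)$ in expectation.

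During the phase,
$$y_t=\tfrac12R^2u^\top Au-Ru^\top Av_t+\chi_t,\qquad(\mathbb E\chi_t^2)^{1/2}=O(n).$$
Thus $2y_t/R^2\to u^\top Au$ in probability. Within each run, $(y_t-y_{t-1})/R$ differs from $-u^\top Aw_t$ by $O(n/R)$ in $L^2$.

The variables $(u^\top Aw_t)^2-u^\top A\Sigma Au$ are martingale differences with bounded variance. The mean of the $n$ values $(y_t-y_{t-1})^2/R^2$ therefore tends to $u^\top A\Sigma Au$ in probability.

Polarization gives consistent estimates of $A$ and $A\Sigma A$. Clip the eigenvalues of the first to $[\mu,L]$ to obtain $\hat A$. Multiply the second on both sides by $\hat A^{-1}$, and clip its eigenvalues to $[\mu\sigma^2,\sigma^2]$ to obtain $\hat\Sigma$. Both estimates are consistent.

**Tracking.** Define
$$Q=(2\eta^2\hat\Sigma^{1/2}\hat A\hat\Sigma^{1/2})^{1/3},\qquad G=\hat\Sigma^{1/2}Q^{-1}\hat\Sigma^{1/2},\qquad U=\eta^2\hat\Sigma^{1/2}Q^{-2}\hat\Sigma^{1/2}.$$
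Let $\varepsilon=\sigma^{2/3}\le1$. Run Algorithm 1 with
$$\ell=\lceil3/\varepsilon\rceil,\qquad\ell'=1,\qquad K=\ell G,\qquad D=(2dU)^{1/2}.$$

Condition on the estimation phase. The implied constants in the following bounds depend only on $d,\mu,L,\eta$. For every value of the clipped estimates, all eigenvalues of $K$ and $D^2$ have order $\varepsilon$. Lemma A.1(ii) gives
$$\mathbb Eg^\top Kg\le\eta^2\operatorname{tr}(GU^{-1})+O(\varepsilon)(F+\varepsilon).$$
For a quadratic, $\langle\nabla f_j(a),a\rangle=2f(a)$. Lemma A.1(i) then gives
$$4F\le V-V^++\operatorname{tr}(G^{-1}\Sigma)+\eta^2\operatorname{tr}(GU^{-1})+O(\varepsilon)(F+\varepsilon).$$
For small $\varepsilon$, we absorb $O(\varepsilon)F$ on the left and sum over epochs. The initial value of $V$ has expectation $o(T)$.

The $j$th sweep round has expected hitting cost $F+\phi_j^2\operatorname{tr}(AU)+O(\varepsilon^2)$, and $\phi_j^2$ averages to $\frac12$. By Lemma A.1(iii), slides and switching add $O(\varepsilon^2)$ per round on average. Up to a term of expectation $o(1)$, the conditional cost per round is thus at most
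$$\tfrac14\operatorname{tr}(G^{-1}\Sigma)+\tfrac{\eta^2}4\operatorname{tr}(GU^{-1})+\tfrac12\operatorname{tr}(AU)+O(\varepsilon^2).$$
The three trace terms are bounded continuous functions of the clipped estimates. At the true matrices, each equals $\frac14\operatorname{tr}Q=\Lambda/3$. Bounded convergence finishes the proof. ∎

## F Proof of Theorem 4.4

The lower bound is (D.1). For the upper bound, take $\sigma=1$ and set
$$n=\lceil1/(4\sqrt L)\rceil,\qquad N=4n,\qquad\delta^2=d^{3/2}/(2n),\qquad\kappa=1+d/n+\sqrt d.$$

Start from $m=0$ and use epochs of $N$ rounds. For $k=1,\dots,n$, draw an independent uniform unit vector $u_k$ and play $m$, $m+\delta u_k$, $m$. From the three observations form
$$\Xi_k=\frac{2y_{(2)}-y_{(1)}-y_{(3)}}{2L}-\frac{\delta^2}2.$$
Then move in $n$ equal steps to the new center $m-g/\kappa$, where $g=\frac d{n\delta}\sum_k\Xi_ku_k$.

Let $z_k^-,z_k,z_k^+$ be the values of $m-v$ during the $k$th triple. Then $\Xi_k=\delta\langle u_k,z_k\rangle+\xi_k$, where
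$$4\xi_k=(\|z_k\|^2-\|z_k^-\|^2-d)-(\|z_k^+\|^2-\|z_k\|^2-d).$$
The two brackets are orthogonal martingale differences. Their variances are $4\mathbb E\|z_k^-\|^2+2d$ and $4\mathbb E\|z_k\|^2+2d$, so $\mathbb E\xi_k^2=\frac12\mathbb E\|z_k\|^2$.

Put $Z=\frac1n\sum_k\mathbb E\|z_k\|^2$. Given $m$ and the path of $v$, the summands of $g$ are independent with means $z_k/n$. Hence
$$\mathbb E\|g\|^2\le\Big(1+\frac dn+\frac{d^2}{2n\delta^2}\Big)Z=\kappa Z.$$

Let $X$ be the value of $\mathbb E\|m-v\|^2$ at the start of the epoch, so that $X\le Z\le X+dN$. Expanding as in Lemma A.1(i) gives
$$X^+\le X+dN-Z/\kappa\le(1-1/\kappa)X+dN.$$
Thus $X\le\kappa dN$ in every epoch, and $\mathbb E\|g/\kappa\|^2\le2dN$.

As in Lemma A.1(iii), every round has mean squared error at most $(\kappa+1)dN+\delta^2$. The expected sum of squared moves in an epoch is at most $2n\delta^2+2dN/n=d^{3/2}+8d$. Since $L^{-1/2}\le N\le L^{-1/2}+4$,
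$$J^*\le\frac L2\big[(\kappa+1)dN+\delta^2\big]+\frac{d^{3/2}+8d}{2N}\le\sqrt L\,d^{3/2}+5\sqrt L\,d+9Ld^2.$$
This proves the stated estimate. By Remark 3.1, $J_{\mathrm{LAI}}=(1+O(\sqrt L))\frac12\sqrt L\,d\sigma^2$, which gives the ratio $(2+o(1))\sqrt d$. ∎
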